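\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[round]{natbib}

\newtheorem{thrm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\rd}{\mathrm d}
\newcommand{\rE}{\mathrm E}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}

\title{Tempering an Unknown L\'evy Process\\ from Its Increments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a sampler for the increments of a L\'evy process can be turned into an exact sampler for its tempered version, without using a density or the L\'evy measure. For finite variation processes with values in a convex cone and a given bound on their activity, this is possible if and only if the cone contains no line and the tempering function is continuous everywhere and differentiable at the origin. For a class of smooth tempering functions, we give an explicit rejection sampler, based on Kingman's coalescent, whose expected cost is of optimal order in the time horizon. For general L\'evy processes on $\mathbb R^d$ and smooth tempering, exact sampling is impossible, and the best total variation error attainable from $n$ increments is of order $1/n$.
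\end{abstract}

\section{Introduction}

To temper a L\'evy process is to multiply its L\'evy measure by a function $g$ that is close to one near the origin and small at infinity. The construction was developed for stable processes in \cite{Tweedie:1984}, \cite{Rosinski:2007}, and \cite{Rosinski:Sinclair:2010}, and it was extended to arbitrary L\'evy processes in \cite{Grabchak:2019}. That paper shows that an increment of the tempered process can be obtained by accepting or rejecting increments of the original one. However, the acceptance rule involves the densities of both processes. These need not exist. When they do, they usually have to be found by numerical Fourier inversion, and their evaluation dominates the running time.

There is a classical case where none of this is needed. If $X$ is a subordinator and $g(x)=e^{-cx}$, then one simulates $X_t$ and accepts it with probability $e^{-cX_t}$, see \cite{Brix:1999} and \cite{Hofert:2011}. This rule is the same for every subordinator, and it uses nothing about $X$ except the ability to simulate it. It works because $g(x+y)=g(x)g(y)$, so that the product of $g$ over the jumps can be read off from their sum. For any other $g$, this product depends on jumps that the sampler never reveals.

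In this paper we find all tempering functions, and all cones of possible jumps, for which such a universal method nevertheless exists. The class turns out to be large. For subordinators, it consists of all continuous tempering functions with a finite derivative at zero. The boundary is sharp and runs through familiar examples. Thus $e^{-x^p}$ can be implemented on the half-line exactly when $p\ge1$, while $e^{-|x|^p}$ can be implemented on a quadrant exactly when $p>1$, and no tempering function can be implemented on the whole line. We also find the optimal order of the cost for a class of smooth tempering functions, and the optimal order of the error when jumps in all directions are allowed.

The exact methods that we know of for non-exponential tempering need the L\'evy measure explicitly. The closest is that of \cite{Chi:2012}, which also avoids the density of the target. It simulates a nonnegative infinitely divisible random variable from its L\'evy density together with a sampler for its law conditioned on a bounded interval. Truncated subordinators are treated in \cite{Dassios:Lim:Qu:2020}, and rapidly decreasing tempered stable laws of finite variation in \cite{Grabchak:2021}. For exponential tempering of stable laws, \cite{Devroye:2009} and, in the infinite variation case, \cite{Grabchak:2026} use integral formulas for the stable density. In contrast, our algorithms are given only one number about the process, an upper bound on its activity. They apply in every dimension, and to discrete and singular laws as well as to absolutely continuous ones.

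The idea is to simulate $X$ over the intervals cut out by uniform random points and to treat the increments as if they were the jumps. This creates a bias, since jumps in the same interval have been added together. However, deleting a cut point has the same effect, in distribution, as merging a uniformly chosen pair of increments. Hence the bias is governed by the generator of the coalescent of \cite{Kingman:1982}, whatever the law of $X$ may be, and it can be removed. The connection between the coalescent and uniform spacings is classical, see \cite{Berestycki:2009}. So is the removal of bias by a randomized telescoping sum, see \cite{Rhee:Glynn:2015}. That device typically produces signed weights \citep{Jacob:Thiery:2015}, whereas we need probabilities. Our characterization is analogous to the one that \cite{Keane:OBrien:1994} gave for Bernoulli factories, with a convolution semigroup in place of a coin.

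Section \ref{sec: setup} describes the processes and the algorithms that we allow, and Section \ref{sec: main} states the results. The identities for random partitions are derived in Section \ref{sec: partitions} and are turned into rejection samplers in Section \ref{sec: sampling}. Section \ref{sec: necessity} shows that our conditions are necessary, and Section \ref{sec: general} deals with general L\'evy processes. In Section \ref{sec: ts}, we specialize to the tempering functions used for tempered stable distributions.

We use the following notation. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$, and $\delta_x$ is the point mass at $x$. The symbol $\wedge$ denotes the minimum of two numbers or of two measures. The total variation distance is $\|\mu-\nu\|=\sup_E|\mu(E)-\nu(E)|$. Unless a reference measure is named, absolute continuity refers to Lebesgue measure. The letters $c$ and $C$ denote positive constants, which may change from line to line but never depend on the process within the class under consideration.

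\section{Tempered L\'evy Processes and Increment Samplers}\label{sec: setup}

Let $K\ne\{0\}$ be a closed convex cone in $\mathbb R^d$. Passing to a subspace if necessary, we assume that $K$ spans $\mathbb R^d$. When $K$ contains no line, we fix a linear functional $\ell$ with
$$
|x|\le\ell(x),\quad x\in K.
$$
In this paper, a tempering function is a Borel function $g:K\to(0,1]$ such that
\begin{itemize}
\item[\textbf{A1.}] $\lim_{x\to0}g(x)=g(0)=1$, and
\item[\textbf{A2.}] $\lim_{|x|\to\infty}g(x)=0$.
\end{itemize}
We write $\phi=-\log g$.

For $\kappa>0$, let $\mathcal C(K,\kappa)$ be the class of L\'evy processes $X_t=bt+\sum_{s\le t}\Delta X_s$ whose drift $b$ is in $K$, whose L\'evy measure $L$ is concentrated on $K$, and for which
$$
|b|+\int_K(|x|\wedge1)L(\rd x)\le\kappa.
$$
For instance, every subordinator belongs to $\mathcal C([0,\infty),\kappa)$ for some $\kappa$. The tempered process $\tilde X$ has drift $b$ and L\'evy measure $g(x)L(\rd x)$.

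Let $\mathcal D(\kappa)$ be the class of all L\'evy processes on $\mathbb R^d$ whose Gaussian part $A$, L\'evy measure $L$, and shift $b$, relative to the cutoff $1_{[|x|\le1]}$, satisfy
$$
\tr A+|b|+\int_{\mathbb R^d}(|x|^2\wedge1)L(\rd x)\le\kappa.
$$
Every L\'evy process belongs to such a class, see \cite{Sato:1999}. We use $\mathcal D(\kappa)$ only with smooth $g$ on $K=\mathbb R^d$. The tempered process then has Gaussian part $A$, L\'evy measure $gL$, and shift $b-\int_{|x|\le1}x(1-g(x))L(\rd x)$.

In both cases, $\mu^t$ and $\tilde\mu^t$ denote the laws of $X_t$ and $\tilde X_t$. When $\eta=\int(1-g)\rd L$ is finite, these are the definitions of \cite{Grabchak:2019}, and for every bounded Borel function $f$,
\begin{equation}\label{eq: tilt}
\rE\Big[f(X_t)\prod_{s\le t}g(\Delta X_s)\Big]=e^{-\eta t}\,\rE f(\tilde X_t).
\end{equation}
This is a form of Theorem 1 in that paper. Indeed, mark each jump $x$ independently with probability $1-g(x)$. The marked jumps arrive at rate $\eta$, what remains is an independent copy of $\tilde X$, and the product is the probability, given $X$, that no jump in $[0,t]$ is marked.

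An \emph{algorithm} has a seed, which is a sequence of independent uniform random variables, and it makes calls to a sampler. In call $i$ it chooses a time $s_i>0$ and receives an answer $y_i$, whose conditional law, given the seed and the past, is $\mu^{s_i}$. After $T$ calls it stops and returns a point of $\mathbb R^d$. The times, the decision to stop, and the output are Borel functions of the seed and of the answers received so far. These functions may depend on $K$, $g$, $\kappa$, and $t$, but not on $X$. We require $T<\infty$ almost surely for every $X$ in the class. The algorithm is \emph{exact at time $t$} if its output has law $\tilde\mu^t$ for every $X$ in the class.

\section{Main Results}\label{sec: main}

Our first result characterizes when exact sampling is possible.

\begin{thrm}\label{thrm: iff}
Let $g$ be a tempering function on $K$ and fix $\kappa,t>0$. There is an algorithm that is exact at time $t$ on $\mathcal C(K,\kappa)$ if and only if all of the following hold.\\
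1. The cone $K$ contains no line.\\
2. The function $g$ is continuous on $K$.\\
3. For some $a\in\mathbb R^d$, we have $g(x)=1-\langle a,x\rangle+o(|x|)$ as $x\to0$ in $K$.
\end{thrm}

In this generality we only claim that the algorithm stops. To bound its expected cost, we assume that $K$ contains no line and that the following hold.
\begin{itemize}
\item[\textbf{B1.}] The function $\phi$ extends to a $C^3$ function on a neighborhood of $K$, and its derivatives of order at most three grow at most polynomially on $K$.
\item[\textbf{B2.}] There are $q\in(0,1]$ and $0\le\theta<\beta$ such that, for $x,y\in K$,
$$
g(x)\le Ce^{-\beta\ell(x)^q}\quad\mbox{and}\quad g(x+y)\le Ce^{\theta\ell(x+y)^q}g(x)g(y).
$$
\end{itemize}

\begin{thrm}\label{thrm: cost}
Under these assumptions, there are constants $c,C>0$, depending only on $K$ and $g$, with the following properties.\\
1. For all $\kappa,t>0$, there is an algorithm that is exact at time $t$ on $\mathcal C(K,\kappa)$ and for which the expected number of calls and of evaluations of $g$ is at most $C(1+\kappa t)$.\\
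2. If $\kappa t\ge C$, then every algorithm that is exact at time $t$ on $\mathcal C(K,\kappa)$ has $\rE T\ge c\kappa t$ for some process in this class.
\end{thrm}

For general L\'evy processes we must allow an error. Let $\varepsilon_n$ be the infimum, over all algorithms with $\rE T\le n$ throughout $\mathcal D(\kappa)$, of
$$
\sup_{X\in\mathcal D(\kappa)}\|\mbox{law of the output}-\tilde\mu^t\|.
$$

\begin{thrm}\label{thrm: rate}
Let $g$ be a tempering function on $\mathbb R^d$ with bounded continuous derivatives up to order four, and fix $\kappa,t>0$. There are $c,C>0$ such that
$$
c/n\le\varepsilon_n\le C/n,\quad n\ge1.
$$
\end{thrm}

\begin{remark}
The negative statements are about algorithms that serve a whole class of processes. They do not exclude methods designed for a particular law. They show that such methods must use more about that law than a sampler and the bound $\kappa$.
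\end{remark}

\section{Increments over Random Partitions}\label{sec: partitions}

Fix $t>0$ and take a sequence of independent uniform points in $[0,t]$, independent of $X$. Let $Y^n=(Y^n_1,\dots,Y^n_n)$ be the increments of $X$ over the intervals cut out by the first $n-1$ points. For a finite tuple $\mathbf x=(x_1,\dots,x_n)$ of elements of $K$, set
$$
S(\mathbf x)=\sum_ix_i,\qquad F(\mathbf x)=\prod_ig(x_i),
$$
and let $\mathbf x^{ij}$ be the $(n-1)$-tuple in which $x_i$ and $x_j$ have been replaced by their sum. For a symmetric Borel function $H$ of finite tuples, define
$$
\G H(\mathbf x)=\sum_{i<j}\left(H(\mathbf x^{ij})-H(\mathbf x)\right).
$$
This is the generator of Kingman's coalescent, acting on the masses of the blocks. Merging preserves $S$, so $\G$ commutes with multiplication by any function of $S$. We write $c_n=n(n-1)/2$ and note that $\sum_{m>n}1/c_m=2/n$.

\begin{lemma}\label{lemma: merge}
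If $H$ is bounded and symmetric and $n\ge2$, then, for every L\'evy process with values in $K$,
$$
\rE\,\G H(Y^n)=c_n\left(\rE H(Y^{n-1})-\rE H(Y^n)\right).
$$
\end{lemma}

\begin{proof}
Uniform spacings are exchangeable, and hence so is $Y^n$. Thus $\rE H((Y^n)^{ij})$ is the same for all pairs $i<j$. Deleting the last of the $n-1$ points turns $Y^n$ into $Y^{n-1}$. It merges an adjacent pair, whose position is uniform and independent of $Y^n$. Therefore the common value is $\rE H(Y^{n-1})$.
\end{proof}

\begin{lemma}\label{lemma: limit}
Assume either that $X\in\mathcal C(K,\kappa)$ and Conditions 1--3 of Theorem \ref{thrm: iff} hold, or that $X\in\mathcal D(\kappa)$ and $g$ is as in Theorem \ref{thrm: rate}. There is a $\gamma\in[e^{-C\kappa t},1]$, where $C$ depends only on $g$, such that for every bounded Borel function $f$,
$$
\lim_{n\to\infty}\rE\left[f(X_t)F(Y^n)\right]=\gamma\,\rE f(\tilde X_t).
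$$
\end{lemma}

\begin{proof}
Let $j=1$ in the first case and $j=2$ in the second. In the second case $\nabla\phi(0)=0$, because $\phi$ has a minimum at the origin. Thus $\phi=\phi_0+\psi$, where $\phi_0$ is a homogeneous polynomial of degree $j$ and $\psi$ is continuous with $\psi(x)=o(|x|^j)$ at the origin. In particular, $1-g(x)\le C(|x|^j\wedge1)$ and $\eta\le C\kappa$.

The mesh of the partition tends to zero almost surely. By linearity in the first case, and by convergence to the quadratic variation in the second,
$$
\sum_i\phi_0(Y^n_i)\to\zeta t+\sum_{s\le t}\phi_0(\Delta X_s)
$$
in probability, where $\zeta=\langle a,b\rangle$ and $\zeta=\frac12\tr(A\nabla^2\phi(0))$, respectively. Further, $\sum_i|Y^n_i|^j$ is bounded in probability; when $j=1$ it is at most $\ell(X_t)$. For every $\epsilon>0$, there is a continuous $\chi$ that vanishes near the origin and satisfies $|\psi(x)-\chi(x)|\le\epsilon|x|^j$. Since the paths are c\`adl\`ag, $\sum_i\chi(Y_i^n)\to\sum_{s\le t}\chi(\Delta X_s)$ almost surely. Letting $\epsilon\downarrow0$ gives the same convergence, in probability, for $\psi$. Hence $F(Y^n)\to e^{-\zeta t}\prod_{s\le t}g(\Delta X_s)$ in probability. As $0\le F\le1$, the result follows from \eqref{eq: tilt} with $\gamma=e^{-(\zeta+\eta)t}$.
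\end{proof}

The next lemma attains such a limit exactly, using a number of increments that has a finite mean. For $\lambda>0$, set
$$
\alpha_n=\frac{\lambda}{\lambda+c_n},\qquad Q_n=\prod_{m>n}(1-\alpha_m).
$$

\begin{lemma}\label{lemma: invert}
The formula
\begin{equation}\label{eq: N}
P(N=n)=Q_n\alpha_n\sum_{m\ge n}\alpha_m,\quad n\ge1,
\end{equation}
defines a probability distribution with $\rE N\le1+4\lambda$. Let $N$ be independent of $X$ and of the uniform points. If $H$ is symmetric, $H$, $\G H$, and $\G^2H$ are bounded, and $\rE H(Y^n)$ converges, then
$$
\rE\left[(1-\G/\lambda)^2H(Y^N)\right]=\lim_{n\to\infty}\rE H(Y^n).
$$
\end{lemma}

\begin{proof}
We have $\alpha_1=1$ and $Q_{n-1}=(1-\alpha_n)Q_n$. By Lemma \ref{lemma: merge},
$$
Q_n\alpha_n\rE\left[(1-\G/\lambda)H(Y^n)\right]=Q_n\rE H(Y^n)-Q_{n-1}\rE H(Y^{n-1}),
$$
where the last term is absent for $n=1$. Summing this identity, and then using the result with $(1-\G/\lambda)H$ in place of $H$, gives
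\begin{eqnarray*}
Q_M\rE H(Y^M)&=&\sum_{m\le M}\alpha_mQ_m\rE\left[(1-\G/\lambda)H(Y^m)\right]\\
&=&\sum_{m\le M}\alpha_m\sum_{n\le m}Q_n\alpha_n\rE\left[(1-\G/\lambda)^2H(Y^n)\right].
\end{eqnarray*}
Since $\sum_m\alpha_m<\infty$, we have $Q_M\to1$ and the double series converges absolutely. Letting $M\to\infty$ proves the identity, and the choice $H=1$ shows that the terms in \eqref{eq: N} sum to one. Finally, $P(N>n)\le(\sum_{m>n}\alpha_m)^2\le(2\lambda/n)^2$, so $\rE N\le1+\int_0^\infty\left(1\wedge(2\lambda/u)^2\right)\rd u=1+4\lambda$.
\end{proof}

\begin{remark}
The variable $N$ is the number of blocks in Kingman's coalescent after two independent exponential times of rate $\lambda$, and $(1-\G/\lambda)^2$ inverts the two resolvents. A single exponential time would give $\rE N=\infty$. For $\lambda>1/8$ and $z=\frac\pi2\sqrt{8\lambda-1}$, the standard expansions of $\cosh$ and $\tanh$ give $Q_1=2\pi\lambda/\cosh z$ and $\sum_{m\ge1}\alpha_m=\pi^2\lambda\tanh(z)/z$. Thus $N$ can be simulated by sequential inversion in $O(N)$ operations.
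\end{remark}

\section{Rejection Sampling}\label{sec: sampling}

In this section $X\in\mathcal C(K,\kappa)$ and Conditions 1--3 of Theorem \ref{thrm: iff} hold. As in \cite{Grabchak:2019}, a long time interval is handled by adding independent increments over short ones. Using $\lceil4\kappa t\rceil$ equal pieces, we may and do assume that $\kappa t\le1/4$.

Large values of $X_t$ require fine partitions, but the partition must be chosen before $X_t$ is seen. We therefore guess the size of $X_t$ in advance. To compensate for the rarity of large guesses, we bias the proposals toward large increments by the factor
$$
h(y)=1+B(|y|\wedge1),
$$
where $B\ge0$ is a constant. For this we use the following result of \cite{Huber:2016}. For every $D>1$ there is a procedure that, given independent flips of a coin with unknown success probability $m\le1/(2D)$, produces a flip with success probability $Dm$ and uses at most $19D$ flips on average.

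\begin{lemma}\label{lemma: boost}
For $0<s\le t$, there is a procedure, not depending on $X$, that returns a point in $\rd y$ with probability $e^{-2B\kappa s}h(y)\mu^s(\rd y)$ and otherwise reports failure. On average, it makes at most $1+20B$ calls.
\end{lemma}

\begin{proof}
Let $m=\rE(|X_s|\wedge1)$. By subadditivity of $|x|\wedge1$, we have $m\le\kappa s$. One call produces a coin flip with success probability $m$.

With probability $e^{-2B\kappa s}$, return a sample from $\mu^s$. With probability $2B\kappa se^{-2B\kappa s}$, use Huber's procedure to flip a coin with success probability $m/(2\kappa s)$. If it succeeds, draw samples $y$ from $\mu^s$, accepting each with probability $|y|\wedge1$, and return the first one accepted. In all other cases, report failure. The two branches contribute $e^{-2B\kappa s}\mu^s(\rd y)$ and $Be^{-2B\kappa s}(|y|\wedge1)\mu^s(\rd y)$. The last loop takes $1/m$ calls on average, so the second branch takes at most $(19+1)/(2\kappa s)$.
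\end{proof}

Let $0=R_0<R_1<\cdots$ tend to infinity, and let $K_r=\{x\in K:R_{r-1}\le\ell(x)<R_r\}$. We will construct positive numbers $\pi_r$ with $\bar\pi=\sum_{r\ge1}\pi_r<\infty$ and
\begin{equation}\label{eq: envelope}
F(\mathbf x)\le\pi_r\prod_ih(x_i)\quad\mbox{whenever }S(\mathbf x)\in K_r.
\end{equation}
We will also construct random integers $N_r$ and possibly randomized weights $W_r(\mathbf x)\in[0,2]$, defined for $S(\mathbf x)\in K_r$ and not depending on the process, such that
\begin{equation}\label{eq: unbiased}
\rE\left[f(X_t)F(Y^{N_r})W_r(Y^{N_r})\right]=\gamma\,\rE f(\tilde X_t)
\end{equation}
for every bounded Borel function $f$ that vanishes outside $K_r$. Given these, we proceed as follows.\\

\noindent\textbf{Algorithm 1.}\\
\textbf{Step 1.} Choose $r$ with probability $\pi_r/\bar\pi$ and simulate $n=N_r$. Let $s_1,\dots,s_n$ be the spacings of $n-1$ uniform points in $[0,t]$.\\
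\textbf{Step 2.} For each $i$, independently obtain $y_i$ from Lemma \ref{lemma: boost} with $s=s_i$. Write $\mathbf y=(y_1,\dots,y_n)$. If there is a failure, or if $S(\mathbf y)\notin K_r$, start again.\\
\textbf{Step 3.} With probability $W_r(\mathbf y)F(\mathbf y)/\left(2\pi_r\prod_ih(y_i)\right)$ return $S(\mathbf y)$. Otherwise, start again.\\

By \eqref{eq: envelope}, the quantity in Step 3 is a probability. The factors $h(y_i)$ and $\pi_r$ cancel, and $\sum_is_i=t$. Hence, by \eqref{eq: unbiased}, one iteration returns a point in $\rd x$ with probability
\begin{equation}\label{eq: accept}
\frac{\gamma e^{-2B\kappa t}}{2\bar\pi}\,\tilde\mu^t(\rd x).
\end{equation}
It follows that Algorithm 1 stops almost surely and is exact. Note that it never needs the value of $\gamma$.

\begin{proof}[Proof of sufficiency in Theorem \ref{thrm: iff}]
Take $B=1$, so that $h(y)\ge2^{|y|\wedge1}$. If $u\ge1$ and $\sum_i|x_i|\ge u^2$, then either some $|x_i|\ge u$ or $\sum_i(|x_i|\wedge1)\ge u$. In either case,
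$$
\frac{F(\mathbf x)}{\prod_ih(x_i)}\le\max\Big\{\sup_{|x|\ge u}g(x),\,2^{-u}\Big\},
$$
which tends to zero by Assumption A2. Thus \eqref{eq: envelope} holds with $\pi_r=2^{1-r}$ if $R_r$ grows quickly enough.

Now fix $r$ and write $R=R_r$. Let $\M_nF(\mathbf x)$ be the expected value of $F$ after uniformly chosen pairs of entries of $\mathbf x$ have been merged, one pair at a time, until at most $n$ entries remain. This is a finite sum of products of values of $g$. Since $\G\M_nF=0$ on tuples of length greater than $n$, Lemma \ref{lemma: merge} gives
\begin{equation}\label{eq: tower}
\rE\left[f(X_t)\M_nF(Y^m)\right]=\rE\left[f(X_t)F(Y^n)\right],\quad m\ge n.
\end{equation}

We claim that $\M_nF/F\to1$ uniformly over tuples, of any length, with $\ell(S(\mathbf x))\le R$. The entries of such a tuple lie in the compact set $\{x\in K:\ell(x)\le R\}$, and $\sum_i|x_i|\le R$. On this set $\phi(x)\le C_R|x|$, so $F\ge e^{-C_RR}$. Given $\epsilon>0$, Conditions 2 and 3 provide a smooth function $\chi$, equal to $\langle a,x\rangle$ near the origin, with $|\phi(x)-\chi(x)|\le\epsilon|x|$ on this set. Since $\chi(0)=0$, we have $|\chi(x+y)-\chi(x)-\chi(y)|\le C_\epsilon|x||y|$ there. Thus one merger in an $m$-tuple changes $\sum_i\chi(x_i)$ by at most $C_\epsilon R^2/(2c_m)$ in mean absolute value. Summing over $m>n$, and using $|e^{-u}-e^{-v}|\le|u-v|$ for $u,v\ge0$, we get
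$$
|\M_nF-F|\le2\epsilon R+C_\epsilon R^2/n.
$$
This proves the claim.

Choose $n_0<n_1<\cdots$ with $|1-\M_{n_j}F/F|\le2^{-j-2}$ on these tuples, and let $P(N_r=n_j)=2^{-j-1}$. Set $W_r=1$ on $n_0$-tuples and
$$
W_r=1+(2^{j+1}-2)\left(1-\M_{n_{j-1}}F/F\right)
$$
on $n_j$-tuples for $j\ge1$. Then $W_r\in[0,2]$. Put $u_j=\rE[f(X_t)F(Y^{n_j})]$ and $u_{-1}=0$. By \eqref{eq: tower}, the left side of \eqref{eq: unbiased} is
$$
\sum_{j\ge0}\left((1-2^{-j-1})u_j-(1-2^{-j})u_{j-1}\right)=\lim_{j\to\infty}u_j,
$$
and Lemma \ref{lemma: limit} completes the proof.
\end{proof}

For smooth $g$ the weights can be written in closed form. Define
\begin{eqnarray*}
\sigma(x,y)&=&\frac{g(x+y)}{g(x)g(y)}-1,\\
\tau(x,y,z)&=&\frac{g(x+y+z)}{g(x)g(y)g(z)}-1-\sigma(x,y)-\sigma(x,z)-\sigma(y,z).
\end{eqnarray*}
Each of these vanishes when any one of its arguments is zero. For exponential tempering, both vanish identically.

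\begin{proof}[Proof of Part 1 of Theorem \ref{thrm: cost}]
Take $R_r=r$ and let $\omega(u)=\beta((1+u)^q-1)$. This function is increasing and subadditive, and $\omega(u)\le\beta(u\wedge u^q)$. We can choose $B$ such that $g(x)\le h(x)e^{-\omega(\ell(x))}$ on $K$. For $|x|\ge1$ this follows from Assumption B2, and for $|x|\le1$ from $g\le1$. Hence \eqref{eq: envelope} holds with
$$
\pi_r=e^{-\omega(r-1)}=e^{\beta-\beta r^q}.
$$

Write $\sigma(x,y)$ as the integral of $\partial_u\partial_v\sigma(ux,vy)$ over $[0,1]^2$, and write $\tau$ as the analogous triple integral, to which only its first term contributes. Each integrand is a ratio of values of $g$ multiplied by a polynomial in the derivatives of $\phi$, and it is linear in each direction of differentiation. By Assumptions B1 and B2, there are $C\ge1$ and $k\ge0$ such that, with $\Lambda_r=Cr^ke^{\theta r^q}$,
\begin{equation}\label{eq: sigma tau}
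|\sigma(x,y)|\le\Lambda_r\ell(x)\ell(y),\qquad|\tau(x,y,z)|\le\Lambda_r^2\ell(x)\ell(y)\ell(z)
\end{equation}
whenever $\ell$ is at most $r$ at the sum of the arguments.

Abbreviate $\sigma_{ij}=\sigma(x_i,x_j)$ and $\tau_{ijl}=\tau(x_i,x_j,x_l)$. By definition, $\G F=F\sum_{i<j}\sigma_{ij}$. In $\G F(\mathbf x^{ij})$, we separate the pairs that contain the merged entry from those that do not. This gives
$$
\frac{\G F(\mathbf x^{ij})}{F(\mathbf x)}=\sum_{l\ne i,j}(\tau_{ijl}+\sigma_{il}+\sigma_{jl})+(1+\sigma_{ij})\sum_{\substack{l<m\\ l,m\ne i,j}}\sigma_{lm}.
$$
Subtract $\G F(\mathbf x)/F(\mathbf x)$ and sum over $i<j$. With $\sum^*$ denoting a sum over ordered tuples of distinct indices, we obtain
\begin{equation}\label{eq: G2}
\frac{\G F}{F}=\frac12{\sum}^*\sigma_{ij},\qquad
\frac{\G^2F}{F}=-\frac12{\sum}^*\sigma_{ij}+\frac12{\sum}^*\tau_{ijl}+\frac14{\sum}^*\sigma_{ij}\sigma_{lm}.
\end{equation}

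Let $\lambda=2r^2\Lambda_r$ and let $N_r$ have the distribution \eqref{eq: N}. If $S(\mathbf x)=0$, set $W_r=1$. Otherwise, draw four independent indices $i,j,l,m$ from the distribution $w_i=\ell(x_i)/\ell(S(\mathbf x))$ and set
$$
W_r=1-\Big(\frac1\lambda+\frac1{2\lambda^2}\Big)\frac{\sigma_{ij}}{w_iw_j}+\frac1{2\lambda^2}\frac{\tau_{ijl}}{w_iw_jw_l}+\frac1{4\lambda^2}\frac{\sigma_{ij}\sigma_{lm}}{w_iw_jw_lw_m},
$$
where a term is omitted if its indices are not distinct. By \eqref{eq: sigma tau}, the three ratios are at most $\lambda/2$, $\lambda^2/4$, and $\lambda^2/4$ in absolute value. Since $\lambda\ge2$, it follows that $|W_r-1|\le\frac12+\frac18+\frac18+\frac1{16}<1$.

Entries equal to zero contribute nothing to \eqref{eq: G2}, so the mean of $FW_r$ over the indices is $(1-\G/\lambda)^2F$. Further, \eqref{eq: sigma tau} and \eqref{eq: G2} show that $\G F$ and $\G^2F$ are bounded on $\{S\in K_r\}$, uniformly in the length of the tuple. Now \eqref{eq: unbiased} follows from Lemma \ref{lemma: invert}, with $H=f(S)F$, and Lemma \ref{lemma: limit}.

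The expected number of calls and evaluations of $g$ in one iteration is at most
$$
C\sum_{r\ge1}\pi_r\rE N_r\le C\sum_{r\ge1}r^{k+2}e^{-(\beta-\theta)r^q}<\infty.
$$
Since $\kappa t\le1/4$, the acceptance probability in \eqref{eq: accept} is bounded below by a constant that depends only on $K$ and $g$. Wald's identity then bounds the expected cost of each of the short pieces into which the time interval was divided.
\end{proof}

\section{Necessity of the Conditions}\label{sec: necessity}

Fix an algorithm that is exact at time $t$ on $\mathcal C(K,\kappa)$. Given two processes with laws $\mu$ and $\nu$, run it on both with the same seed, coupling the answers maximally for as long as they agree. Let $\Theta(\mu,\nu)$ be the probability that the two runs agree until they stop. Equivalently, this is the total mass of the finite runs when the answers are drawn from the subprobability measures $\mu^s\wedge\nu^s$. The laws of the two outputs are within $1-\Theta(\mu,\nu)$ in total variation.

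\begin{lemma}\label{lemma: couple}
Let $\mu$ be the law of a process in $\mathcal C(K,\kappa)$. If $\|\mu_k^s-\mu^s\|\to0$ and $\|\nu_k^s-\mu^s\|\to0$ for every $s>0$, then $\Theta(\mu_k,\nu_k)\to1$.
\end{lemma}

\begin{proof}
Let $1-e_k(s)$ be the mass of $\mu_k^s\wedge\nu_k^s\wedge\mu^s$, so that $e_k(s)\to0$ for each $s$. In terms of the run on $\mu$,
$$
1-\Theta(\mu_k,\nu_k)\le P(T>n)+\sum_{i\le n}\rE\left[e_k(s_i)1_{[i\le T]}\right].
$$
Let $k\to\infty$ and then $n\to\infty$.
\end{proof}

\begin{proof}[Proof that Conditions 1 and 2 are necessary]
Suppose that $K$ contains both $v$ and $-v$, where $v\ne0$. Let $\mu_0$ and $\mu_M$ be the compound Poisson laws with L\'evy measures $\frac\kappa2\delta_v$ and $\frac\kappa2(\delta_{(M+1)v}+\delta_{-Mv})$. By considering $j$ jumps of each kind, we see that $\mu_M^s(\{jv\})\ge\mu_0^s(\{jv\})^2$ for $j=0,1,\dots$. Hence the probability of returning $v$ under $\mu_M$ is at least
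$$
\rE_{\mu_0}\Big[1_{[\mathrm{output}=v]}\prod_{i\le T}\mu_0^{s_i}(\{y_i\})\Big].
$$
This does not depend on $M$, and it is positive because $g(v)>0$. On the other hand, $\tilde\mu_M^t(\{v\})\le\frac{\kappa t}2\left(g((M+1)v)+g(-Mv)\right)\to0$ as $M\to\infty$. This contradiction gives Condition 1.

Next, let $x_k\to x\ne0$ in $K$. Let $Z$ be a sum of $d$ independent gamma processes along linearly independent directions in $K$, and let $V$ be an independent Poisson process. If their intensities are small enough, then $Z+x_kV$ and $Z+xV$ belong to $\mathcal C(K,\kappa)$. Since $Z_s$ has a density, $Z_s+x_kV_s\to Z_s+xV_s$ in total variation for every $s>0$. By Lemma \ref{lemma: couple}, the tempered laws at time $t$ converge. We divide their characteristic functions by that of $\tilde Z_t$, which has no zeros, and take absolute values. This shows that $g(x_k)(1-\cos\langle z,x_k\rangle)\to g(x)(1-\cos\langle z,x\rangle)$ for every $z$. Thus $g(x_k)\to g(x)$, and Condition 2 holds.
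\end{proof}

For Condition 3, we first show that an exact algorithm has no choice but to accept or reject whole increments. We use the following construction.

Let $L\ne0$ be a finite absolutely continuous measure on $K$. A run on the compound Poisson process with L\'evy measure $L$ can be built from independent jumps $J_1,J_2,\dots$ with law $L/L(K)$. Each call uses up a Poisson number of them, and we say that these jumps \emph{occur} in that call. Give the jumps independent labels, uniform on $\{1,\dots,m\}$, and let $v_j$ be the first jump with label $j$. The $v_j$ are independent with law $L/L(K)$, and they are independent of the labels. Replace each jump by the $v_j$ with the same label. Conditionally on $v_1,\dots,v_m$, this gives a run on the compound Poisson process with L\'evy measure
$$
L^{(m)}=\frac{L(K)}m\sum_{j=1}^m\delta_{v_j}.
$$
We will use two facts.
\begin{itemize}
\item[\textbf{F1.}] If the run on $L$ stops almost surely, then the two runs coincide with probability tending to one as $m\to\infty$. This is because the finitely many jumps that occur have distinct labels with probability tending to one.
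\item[\textbf{F2.}] Given a finite run on $L^{(m)}$, including the labels and values of the jumps that occurred, those $v_j$ that did not occur are still independent with law $L/L(K)$.
\end{itemize}
Both remain true if the same independent compound Poisson component is added to the two processes.

\begin{lemma}\label{lemma: select}
Let $L$ be as above, with $\int(|x|\wedge1)L(\rd x)<\kappa$. In the run on $L$, there is almost surely a set $I$ of calls, determined by the seed and the answers, such that the output is $\sum_{i\in I}y_i$. The jumps that occur in these calls form a Poisson point process $\Pi$ with intensity $tgL$.
\end{lemma}

\begin{proof}
By the law of large numbers, the process with L\'evy measure $L^{(m)}$ is in $\mathcal C(K,\kappa)$ with probability tending to one. We work on this event. Almost surely, the $v_j$ are linearly independent over the rationals. By exactness, the output then has a unique representation $\sum_jn_jv_j$ with nonnegative integers $n_j$, and, given the $v_j$, the point process $\Pi_m=\sum_jn_j\delta_{v_j}$ is Poisson with intensity $tgL^{(m)}$. In particular, the probability that some $n_j\ge2$ is $O(1/m)$. Applying F2 to each of the countably many integer vectors shows that, almost surely, $n_j=0$ whenever $v_j$ did not occur.

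Now let $m\to\infty$. By F1, the output of the run on $L$ is almost surely the sum of a subset $\Pi$ of the jumps that occurred. Different subsets have different sums almost surely, so $\Pi$ is unique and $P(\Pi=\Pi_m)\to1$. For Borel $f\ge0$, the law of large numbers gives
$$
\rE e^{-\int f\rd\Pi}=\lim_{m\to\infty}\rE e^{-t\int(1-e^{-f})g\,\rd L^{(m)}}=e^{-t\int(1-e^{-f})g\,\rd L},
$$
which identifies the law of $\Pi$.

Finally, condition on the seed, the answers, and the number of jumps in each call. This determines the output. The jumps in different calls are conditionally independent, and the sum of a nonempty proper subset of the jumps in one call has a conditional density. Hence a subset that splits a call almost surely does not sum to the output. Thus $\Pi$ consists of all jumps in some set $I$ of calls with nonzero answers, and $I$ is the only such set whose answers sum to the output.
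\end{proof}

\begin{lemma}\label{lemma: compare}
Let $L$ be as in Lemma \ref{lemma: select}, and let $L'=\varrho L$, where $\varrho\ge0$ is bounded and $L'(K)=L(K)$. If $\mu$ and $\nu$ are the compound Poisson laws with L\'evy measures $L$ and $L'$, then
$$
\exp\Big\{t\int g\,\rd(L'-L)\Big\}\ge\Theta(\mu,\nu).
$$
\end{lemma}

\begin{proof}
By Lemma \ref{lemma: select}, the left side is $\rE\prod_{x\in\Pi}\varrho(x)$. Since the masses are equal, the product of $\varrho$ over the jumps in a call of length $s$ is the likelihood ratio of the Poisson point processes with intensities $sL'$ and $sL$. Its conditional mean, given the answer $y$, is therefore $(\rd\nu^s/\rd\mu^s)(y)$. Given the seed and all of the answers, the set $I$ is fixed and the jumps in different calls are independent. Hence
$$
\rE\prod_{x\in\Pi}\varrho(x)=\rE\prod_{i\in I}\frac{\rd\nu^{s_i}}{\rd\mu^{s_i}}(y_i)\ge\rE\prod_{i\le T}\Big(1\wedge\frac{\rd\nu^{s_i}}{\rd\mu^{s_i}}(y_i)\Big)=\Theta(\mu,\nu).\qedhere
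$$
\end{proof}

\begin{proof}[Proof that Condition 3 is necessary]
We already know that Conditions 1 and 2 hold. For $i=1,2$, let $D_k^i$ be finitely supported measures on $K\setminus\{0\}$, whose supports shrink to the origin as $k\to\infty$ and whose first moments $\int xD_k^i(\rd x)$ have a common limit $b$. We claim that
\begin{equation}\label{eq: dust}
\int(1-g)\,\rd(D_k^1-D_k^2)\to0.
\end{equation}

Since $|x|\le\ell(x)$, after multiplying the measures by a small constant we may assume that $\int|x|D_k^i(\rd x)\le\kappa/4$. We make the masses of $D_k^1$ and $D_k^2$ equal by adding to one of them an atom very close to the origin. We then spread each atom uniformly over the intersection of $K$ with a very small ball around it. By continuity of $g$, this can be done while changing the integrals of $x$, $|x|$, and $1-g(x)$ by $o(1)$. Thus it suffices to prove \eqref{eq: dust} for absolutely continuous measures of equal mass.

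Let $L^0$ be an infinite absolutely continuous measure on $K$ with $\int(|x|\wedge1)L^0(\rd x)\le\kappa/4$, and let $L^0_k$ be its restriction to $\{|x|>1/k\}$. Set
$$
L_k^i=L_k^0+D_k^i,\qquad L_k=(L_k^1+L_k^2)/2.
$$
For each of these three sequences, the compound Poisson laws at time $s$ converge weakly to $\mu^s$, where $\mu$ has drift $b$ and L\'evy measure $L^0$. In fact, they converge in total variation. To see this, fix $k_0$. For $k\ge k_0$, these laws and their limit have the compound Poisson law with L\'evy measure $sL^0_{k_0}$ as a convolution factor, and the remaining factors converge weakly. The common factor is absolutely continuous apart from an atom, whose mass tends to zero as $k_0\to\infty$. Convolution with a fixed absolutely continuous measure turns weak convergence into convergence in total variation, so the assertion follows.

Lemmas \ref{lemma: couple} and \ref{lemma: compare} now give $\liminf_k\int g\,\rd(L_k^i-L_k)\ge0$ for $i=1,2$. These two integrals are $\pm\frac12\int g\,\rd(D_k^1-D_k^2)$. As the masses are equal, \eqref{eq: dust} follows.

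Fix $u\in K\setminus\{0\}$. Apply \eqref{eq: dust} to any two sequences of the form $\epsilon_k^{-1}\delta_{\epsilon_ku_k}$, where $\epsilon_k\downarrow0$ and $u_k\to u$ in $K$. By the Cauchy criterion, the limit
$$
a(u)=\lim_{\epsilon\downarrow0,\ v\to u,\ v\in K}\frac{1-g(\epsilon v)}{\epsilon}
$$
exists and is finite. It is positively homogeneous in $u$. Applying \eqref{eq: dust} to $k(\delta_{u/k}+\delta_{v/k})$ and $k\delta_{(u+v)/k}$ gives $a(u+v)=a(u)+a(v)$. Thus $a$ extends to a linear functional on $K-K=\mathbb R^d$. Condition 3 now follows from the compactness of $\{u\in K:|u|=1\}$.
\end{proof}

This completes the proof of Theorem \ref{thrm: iff}. We next show that linear growth of the cost cannot be avoided.

\begin{proof}[Proof of Part 2 of Theorem \ref{thrm: cost}]
By Assumption A2, there is an $x\in K$ with $g(x)\ne g(2x)$. Let $\epsilon=\kappa/3$ and, for $u\in[0,1]$, let $\mu_u$ be compound Poisson with L\'evy measure $\epsilon(1+2u)\delta_x+\epsilon(1-u)\delta_{2x}$. We measure positions in units of $x$ and write $P_u$ for the mass function of $\mu_u^s$. Differentiating the generating function gives $\partial_uP_u=-\epsilon s\nabla^2P_u$, where $\nabla$ is here the backward difference. The Poisson mass function $P^*$ with mean $m=\epsilon s(1+2u)$ is a convolution factor of $P_u$, and direct calculation gives $\sum(\nabla^2P^*)^2/P^*=2/m^2$. By the Cauchy--Schwarz inequality, $\sum(\partial_uP_u)^2/P_u\le2$. Integrating in $u$ yields $\sum(\sqrt{P_u}-\sqrt{P_0})^2\le u^2/2$, that is, $\sum\sqrt{P_0P_u}\ge1-u^2/4$, for every $s>0$.

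By successive conditioning, the runs on $\mu_0$ and $\mu_u$, truncated after $n$ calls, have Hellinger affinity at least $(1-u^2/4)^n$. Their total variation distance is therefore at most $u\sqrt{n/2}$, and
$$
\|\tilde\mu_0^t-\tilde\mu_u^t\|\le u\sqrt{n/2}+\rE_{\mu_0}T/n.
$$
The means of $\tilde\mu_0^t$ and $\tilde\mu_u^t$ differ by $2\epsilon tu|g(x)-g(2x)|$, and their variances are at most $5\epsilon t$. By Chebyshev's inequality, the left side is at least $3/4$ when $u=C/\sqrt{\kappa t}\le1/2$ and $C$ is large enough. Taking $n=\lfloor1/(2u^2)\rfloor$ gives $\rE_{\mu_0}T\ge n/4\ge c\kappa t$.
\end{proof}

\section{General L\'evy Processes}\label{sec: general}

In this section we prove Theorem \ref{thrm: rate}, and constants may depend on $d$, $g$, $\kappa$, and $t$. The optimal rate is attained by the method with no correction at all.\\

\noindent\textbf{Algorithm 2.}\\
\textbf{Step 1.} Simulate $Y^n$ using $n$ calls.\\
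\textbf{Step 2.} With probability $F(Y^n)$ return $S(Y^n)$. Otherwise, start again.

\begin{proof}[Proof of the upper bound]
Call an entry of $\mathbf x$ small if $|x_i|\le1$ and large otherwise, and set
$$
V(\mathbf x)=\Big|\sum_{i\ \mathrm{small}}x_i\Big|+\sum_i(|x_i|^2\wedge1).
$$
By Taylor's theorem, every $C^2$ function $\chi$ on the closed unit ball with $\chi(0)=0$ satisfies
\begin{equation}\label{eq: taylor}
\Big|\sum_{i\ \mathrm{small}}\chi(x_i)\Big|\le C\|\chi\|_{C^2}V.
\end{equation}
We use this to show that $|\G F|\le C(V+V^2)$. There are at most $V$ large entries, so pairs of large entries contribute at most $V^2$. For a fixed large $x_j$, the pairs with a small entry contribute
$$
\frac{F(\mathbf x)}{g(x_j)}\sum_{i\ \mathrm{small}}\Big(\frac{g(x_i+x_j)}{g(x_i)}-g(x_j)\Big).
$$
The first factor is at most one, so this is at most $CV$ in absolute value by \eqref{eq: taylor}. For pairs of small entries, let $\chi(y)=\sum_{i\ \mathrm{small}}\sigma(x_i,y)$. Applying \eqref{eq: taylor} to the $y$-derivatives of $\sigma(\cdot,y)$ of order at most two gives $\|\chi\|_{C^2}\le CV$. A second application gives $|\sum_{i,j\ \mathrm{small}}\sigma(x_i,x_j)|\le CV^2$. The diagonal terms total at most $CV$, since $|\sigma(x,x)|\le C|x|^2$. This proves the bound on $\G F$.

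Dynkin's formula, applied to $|x|^2/(1+|x|^2)$ and $x/(1+|x|^2)$, shows that $\rE(|X_s|^2\wedge1)\le Cs$ and $|\rE[X_s1_{[|X_s|\le1]}]|\le Cs$ on $\mathcal D(\kappa)$. Thus, given the partition, both sums in $V(Y^n)$ have independent terms whose means and second moments are bounded by $C$ times the corresponding spacing. It follows that $\rE V(Y^n)^2\le C$ for all $n$. By Lemmas \ref{lemma: merge} and \ref{lemma: limit}, for $|f|\le1$,
$$
\left|\rE\left[f(X_t)F(Y^n)\right]-\gamma\,\rE f(\tilde X_t)\right|\le\sum_{m>n}\frac{\rE|\G F(Y^m)|}{c_m}\le\frac Cn.
$$
Since $\gamma\ge c$, for large $n$ Algorithm 2 has error at most $C/n$ and makes at most $Cn$ calls on average. As $\varepsilon_n$ is nonincreasing and at most one, the upper bound follows.
\end{proof}

The lower bound expresses the fact that a jump of size $z$ cannot be told apart from two nearby jumps of sizes $M+z$ and $-M$.

\begin{proof}[Proof of the lower bound]
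Consider an algorithm with $\rE T\le n$ and error at most $\varepsilon$ on $\mathcal D(\kappa)$. We identify a coordinate axis with $\mathbb R$. Let $\rho=\kappa/2$ and $M>2$. Let $X$ be the compound Poisson process that has jumps of size $-M$ at rate $\rho$, and jumps uniform on $(1,2)\cup(M+1,M+2)$ at rate $\rho$. Let $G_i$ be the event that the output equals a jump in $(1,2)$ that occurred in call $i$. Let $G_i'$ be the event that it equals $J-M$ for a jump $J>M$ that occurred in call $i$. Up to null sets, the $G_i$ are disjoint, as are the $G_i'$. Denote their unions by $G$ and $G'$.

Apply the construction preceding F1 to the positive jumps. All of the resulting processes belong to $\mathcal D(\kappa)$. Averaged over $v_1,\dots,v_m$, the probability that the tempered process has exactly one jump by time $t$, and that this jump is in $(1,2)$, is at least
$$
c_0=\frac{\rho t}2e^{-2\rho t}\int_1^2g(z)\rd z.
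$$
Hence the output is one of the $v_j\in(1,2)$ with probability at least $c_0-\varepsilon$. On the other hand, almost surely, the tempered process cannot reach a point $v_j-M\in(1,2)$ without a jump of absolute size at least $M$. Hence the output is such a point with probability at most $\varepsilon+2\rho t\sup_{|x|\ge M}g(x)$. By F2, those $v_j$ that did not occur contribute nothing to either probability. Letting $m\to\infty$ and using F1, we get
\begin{equation}\label{eq: good bad}
P(G)\ge c_0-\varepsilon,\qquad P(G')\le\varepsilon+2\rho t\sup_{|x|\ge M}g(x).
\end{equation}

Let $\mathcal F$ be the information in the seed and the first $i-1$ answers. We work on the event $\{i\le T\}\in\mathcal F$ and write $s=s_i$. Let $\Psi(y,z)$ be the probability that the output equals $z$, given $\mathcal F$ and $y_i=y$. Let $k_i$ be the number of jumps of size $-M$ in call $i$, and let $k$ be their number in an independent copy of $X_s$. Then $P(k=j+1)=\frac{\rho s}{j+1}P(k=j)$ for $j\ge0$. Together with two uses of the Mecke equation \citep[Theorem 4.1]{Last:Penrose:2017}, this gives
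\begin{eqnarray*}
P(G_i'\mid\mathcal F)&=&\frac{\rho s}2\int_1^2\rE\,\Psi(X_s+M+z,z)\,\rd z\\
&\ge&\frac{\rho s}2\int_1^2\rE\Big[\frac{\rho s}{k+1}\Psi(X_s+z,z)\Big]\rd z
\ =\ \rE\Big[\frac{\rho s}{k_i+1}1_{G_i}\Bigm|\mathcal F\Big],
\end{eqnarray*}
where the expectations under the integrals are over the independent copy. Further, $G_i$ requires a jump in $(1,2)$ to occur in call $i$, and that event is conditionally independent of $k_i$. Thus
$$
\rE\Big[\frac{k_i+1}{\rho s}1_{G_i}\Bigm|\mathcal F\Big]\le\frac{\rho s+1}{\rho s}(1\wedge\rho s)\le2.
$$
Summing both estimates over $i$ and applying the Cauchy--Schwarz inequality gives $P(G)^2\le2P(G')\,\rE T$. We combine this with \eqref{eq: good bad} and let $M\to\infty$. It follows that either $\varepsilon\ge c_0/2$ or $\varepsilon\ge c_0^2/(8n)$.
\end{proof}

\section{Tempered Stable Distributions}\label{sec: ts}

The $p$-tempered $\alpha$-stable distributions of \cite{Grabchak:2012} are built from the functions $e^{-|x|^p}$ and their scale mixtures. The case $p=1$ is that of \cite{Rosinski:2007}. For these functions, our results take the following form.

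\begin{cor}
1. Let $g(x)=e^{-|x|^p}$ with $p>0$. An exact algorithm on $\mathcal C(K,\kappa)$ exists if and only if $K$ contains no line and either $p>1$ or $p=d=1$. If $p=2$ and $\langle x,y\rangle\ge0$ for all $x,y\in K$, then Theorem \ref{thrm: cost} applies.\\
2. Let $K=[0,\infty)$ and $g(x)=\int e^{-ux}Q(\rd u)$, where $Q$ is a probability measure on $(0,\infty)$. An exact algorithm on $\mathcal C(K,\kappa)$ exists if and only if $Q$ has a finite mean. If $Q$ has a finite third moment and its support is bounded away from zero, then Theorem \ref{thrm: cost} applies.
\end{cor}

\begin{proof}
The two equivalences follow from Theorem \ref{thrm: iff}. In the first part, $|x|$ is linear on $K$ only when $K$ is a half-line. In the second, $(1-g(x))/x\to\int uQ(\rd u)$ as $x\downarrow0$.

For $p=2$, Assumption B1 is clear. Since $g(x+y)\le g(x)g(y)$, Assumption B2 holds with $q=\beta=1$ and $\theta=0$. In the second part, the first three derivatives of $\phi$ are, up to sign, cumulants of the law $e^{-ux}Q(\rd u)/g(x)$. The moments of this law are bounded by those of $Q$, which gives Assumption B1. If $\beta$ is the smallest point in the support of $Q$, then $\beta x\le\phi(x)=\beta x+o(x)$ as $x\to\infty$. Thus Assumption B2 holds with $\ell(x)=x$, $q=1$, and $\theta=\beta/2$.
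\end{proof}

\begin{remark}
The condition $\langle x,y\rangle\ge0$ holds on the positive orthant and on the cone of nonnegative-definite matrices. Thus a sampler for any multivariate or matrix-valued subordinator, together with a bound $\kappa$, yields an exact sampler with finite expected cost for its tempering by $e^{-|x|^2}$.
\end{remark}

\begin{remark}
The obstruction on the line disappears when the positive and negative jumps can be simulated separately. More generally, if $X$ is a sum of independent processes, each with values in a cone that contains no line and each with its own sampler, then Algorithm 1 can be applied to the summands. A one-dimensional stable process with $\alpha<1$ is of this form.
\end{remark}

\end{document}
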